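# Exactly four minimizers and a characterization of convex and quadratic constraints in homogeneous least squares

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize positive-definite quadratic forms over a nonempty closed symmetric subset of $\mathbb R^n$, $n\ge2$, that does not contain the origin. If the set is defined by one homogeneous quadratic equation, then the number of minimizers is two or infinite. We prove a converse. No objective has exactly four minimizers if and only if the set, extended outward along rays, is either a pair of opposite convex sets or the solution set of one possibly sign-indefinite inequality $\theta^{\rm T}N\theta\ge1$ in a subspace. No smoothness or boundedness is assumed. We also prove a local version and show that the objectives with more than two minimizers form a set that is empty or has codimension one or two.

**Keywords** Quadratic programming · Uniqueness theory · Chebyshev set · Avoided crossing

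## 1 Introduction

Let $n\ge2$, and let $\mathcal D\subset\mathbb R^n$ be a nonempty closed set such that $\mathcal D=-\mathcal D$ and $0\notin\mathcal D$. For positive-definite $M\in\mathbb R^{n\times n}$, the homogeneous least squares problem is

$$\min\ \theta^{\rm T}M\theta \tag{1}$$

subject to

$$\theta\in\mathcal D. \tag{2}$$

In system identification and curve fitting, $M$ is formed from the data, while $\mathcal D$ is a normalization chosen by the user to exclude $\theta=0$. Solutions occur in pairs $\pm\theta$.

Quadratic constraints are well understood [1,12,18]. In particular, Palanthandalam-Madapusi, Van Pelt, and Bernstein [15] treat the constraint $\theta^{\rm T}N\theta=\gamma$, where $N$ may be singular and sign indefinite. They show that the solutions are the feasible points in one eigenspace of the pencil $M-sN$. The solution counts in their table of examples are $0$, $2$, and $\infty$, where $0$ requires singular $M$. If $N$ has only one positive eigenvalue, as in ellipse fitting [5], then the count is $2$ for all positive-definite $M$.

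The present paper asks which other constraints behave in this way. Define the *radial hull*

$$\mathcal D^\uparrow\triangleq\{t\theta:\ t\ge1,\ \theta\in\mathcal D\},$$

which is closed and yields the same solutions as $\mathcal D$. We say that $\mathcal D$ is of

- *convex type* if $\mathcal D^\uparrow=\mathcal C\cup(-\mathcal C)$ for a closed convex set $\mathcal C$;
- *quadric type* if $\mathcal D^\uparrow=\{\theta\in\mathcal L:\theta^{\rm T}N\theta\ge1\}$, where $\mathcal L$ is a subspace and the symmetric matrix $N$ is positive definite on some two-dimensional subspace of $\mathcal L$.

The main result, Theorem 6.2, states that **some positive-definite $M$ yields exactly four solutions if and only if $\mathcal D$ is of neither type**. Thus a condition on the number of solutions alone forces (1), (2) to be either a convex program or a generalized eigenvalue problem. Table 1 gives examples.

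Theorem 5.4 is a local version. If $M_0$ yields more than two solutions, then either there are objectives with exactly four solutions arbitrarily close to $M_0$, or a single quadratic constraint in a subspace reproduces the solutions for all $M$ near $M_0$.

**Table 1** Examples of constraints

| Example | $n$ | $\mathcal D$ | Type | Number of solutions |
|---|---|---|---|---|
| 1 | 3 | $\theta_1^2-\theta_2^2-\theta_3^2=1$ | Convex | Always 2 |
| 2 | 3 | $\theta_1\theta_2\theta_3=\pm1$, entries of equal sign | Convex | Always 2 |
| 3 | 3 | $\theta_1^2+\theta_2^2-\theta_3^2=1$ | Quadric | 2 or $\infty$ |
| 4 | 2 | $\{\pm(1,0),\pm(0,1)\}$ | Neither | 2 or 4 |
| 5 | 2 | $\theta_1^4+\theta_2^4=1$ | Neither | 4 for $M=I$ |
| 6 | 3 | Example 3 together with $\pm(0,0,2)$ | Neither | 4 for $M={\rm diag}(1,2,\frac14)$ |
| 7 | 3 | $(\theta_1^2+\theta_2^2)^2-\theta_3^4=1$ | Neither | $\infty$ for $M=I$; 4 arbitrarily near $I$ |

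Three earlier results are closely related. The theorem of Bunt [4] and Motzkin [13] states that a closed set is convex if every point has a unique Euclidean nearest point in it. Theorem 4.2 below is a counterpart in which the point is fixed and the Euclidean norm varies.

Sain and Paul [17] show that a finite-dimensional real normed space is Euclidean if and only if every operator on it attains its norm on the unit sphere of a subspace. For (1), (2) with $\mathcal D$ the unit sphere of a norm, the analogous statement follows from John's theorem on contact points [8]. That argument needs a solution set that spans $\mathbb R^n$, which does not exist for a sign-indefinite constraint. Unlike these results, Theorem 6.2 allows arbitrary closed symmetric sets, recovers quadrics of every signature, and does not assume that the solutions have linear structure.

Finally, von Neumann and Wigner [14] observe that repeated eigenvalues of real symmetric matrices have codimension two. Corollary 6.3 gives a converse for the smallest eigenvalue: ties between global minimizers have codimension two only for constraints of quadric type.

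The proofs adapt several known ideas. These are John's extremal argument [8], sup-convolution [11], and the separation of a minimizing set into two pieces, which is familiar from tight and taut sets [3,10]. Lemma 5.2 is a local form of the Jordan–von Neumann theorem [9]; see [7] for a related local characterization of ellipsoids among convex bodies. Beyond textbook material, the only result used without proof is Fact 2.2.

**Notation** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, $d\triangleq n(n+1)/2$ is its dimension, and $\mathbb P^n$ is the set of positive-definite matrices. We write $M[\theta]\triangleq\theta^{\rm T}M\theta$. Matrix inequalities refer to the positive-semidefinite ordering. The Euclidean norm is $|\cdot|$, the null space of $A$ is $\mathcal N(A)$, and $\mathbb R\mathcal X\triangleq\{t\theta:t\in\mathbb R,\ \theta\in\mathcal X\}$. For a subspace or vector $V$, $P_V^\perp$ is the orthogonal projector onto $V^\perp$. Finally, $\mathcal H^{d-1}$ is $(d-1)$-dimensional Hausdorff measure and $\dim_{\rm H}$ is Hausdorff dimension.

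## 2 Quadratic programming problem

For $M\in\mathbb P^n$, define the *optimal value* and the *solution set* by

$$\alpha(M)\triangleq\min_{\theta\in\mathcal D}M[\theta],\qquad \mathcal W(M)\triangleq\{\theta\in\mathcal D:M[\theta]=\alpha(M)\}.$$

Let $\mathcal T\subset\mathbb P^n$ be the set of objectives with more than two solutions, and let $\mathcal F\subseteq\mathcal T$ be the set of those with exactly four.

We call $M$ *ellipsoidal* if $\mathbb R\mathcal W(M)$ is a subspace $V$. In this case $\mathcal W(M)=\{\theta\in V:M[\theta]=\alpha(M)\}$, and thus $M\notin\mathcal F$. All of these notions are compatible with positive scaling of $M$ and with linear changes of coordinates.

**Proposition 2.1** *Let $M\in\mathbb P^n$. The following statements hold:*

*(i) $\mathcal W(M)$ is nonempty and compact. If $M_j\to M$ and $\theta_j\in\mathcal W(M_j)$, then $(\theta_j)$ is bounded and its limit points lie in $\mathcal W(M)$.*

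*(ii) $\alpha$ is positive and concave. Its superdifferential is $\partial\alpha(M)={\rm conv}\{\theta\theta^{\rm T}:\theta\in\mathcal W(M)\}$, and these matrices $\theta\theta^{\rm T}$ are exactly its extreme points.*

*(iii) $M\in\mathcal T$ if and only if $\dim\partial\alpha(M)\ge1$, and $M\in\mathcal F$ if and only if $\dim\partial\alpha(M)=1$.*

*Proof* The objectives near $M$ are uniformly coercive, so that, near $M$, $\mathcal D$ can be replaced by a fixed compact subset. This gives (i), as well as the formula in (ii) by the rule for differentiating a minimum of linear functions [6, Sect. VI.4.4]. For $\theta\in\mathcal W(M)$, the matrices $M^{1/2}\theta\theta^{\rm T}M^{1/2}$ lie on a sphere in the Frobenius norm. Hence each $\theta\theta^{\rm T}$ is extreme. Statement (iii) follows by counting extreme points. □

The following result is due to Zajíček [19]; see also [2].

**Fact 2.2** *For a finite convex function on an open convex subset of $\mathbb R^d$, the set of points at which the subdifferential has dimension at least $j$ is covered by countably many Lipschitz surfaces of dimension $d-j$.*

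Consequently,

$$\dim_{\rm H}\mathcal T\le d-1,\qquad \dim_{\rm H}(\mathcal T\setminus\mathcal F)\le d-2. \tag{3}$$

We also use the following consequence of the Schur complement.

**Fact 2.3** *If $B\in\mathbb S^n$ is positive definite on a subspace $V$, then $B+tP_V^\perp>0$ for all sufficiently large $t$.*

The next result collects known properties of the two types [14,15].

**Proposition 2.4** *If $\mathcal D$ is of convex type, then $\mathcal T=\varnothing$. If $\mathcal D^\uparrow=\{\theta\in\mathcal L:N[\theta]\ge1\}$ for a subspace $\mathcal L$ and $N\in\mathbb S^n$, then every $M\in\mathbb P^n$ is ellipsoidal. If $\mathcal D$ is of quadric type, then $\dim_{\rm H}\mathcal T=d-2$.*

*Proof* The first statement follows from strict convexity of the objective. For the second, $M-\alpha(M)N$ is positive semidefinite on $\mathcal L$, and $\mathbb R\mathcal W(M)$ is the null space of this restricted form. Hence $\mathcal F=\varnothing$, and (3) gives $\dim_{\rm H}\mathcal T\le d-2$.

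For the lower bound, consider the matrices $M>0$ whose restriction to $\mathcal L$ is $aN+Z$, where $a>0$ and $Z\ge0$ has a two-dimensional null space in $\mathcal L$. For quadric type, such matrices exist by Fact 2.3. They satisfy $\alpha(M)=a$ and $M\in\mathcal T$. The forms $Z$ make up a manifold of codimension three. Thus $a$, $Z$, and the remaining entries of $M$ range over a nonempty open subset of a manifold of dimension $d-2$. Since they are locally Lipschitz functions of $M$, it follows that $\dim_{\rm H}\mathcal T\ge d-2$. □

It is convenient to describe $\mathcal D$ by a function. A function $f$ is *admissible* if it is finite, nonnegative, and upper semicontinuous, and $f(t\theta)=t^2f(\theta)$ for all $t\in\mathbb R$. A symmetric matrix $A$ *majorizes* $f$ if $A[\theta]\ge f(\theta)$ for all $\theta$. Its *contact set* is then

$$\mathcal K(A,f)\triangleq\{\theta:A[\theta]=f(\theta)\}.$$

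Define

$$\varphi(\theta)\triangleq\max\big(\{0\}\cup\{t^{-2}:t>0,\ t\theta\in\mathcal D\}\big).$$

Then $\mathcal D^\uparrow=\{\theta:\varphi(\theta)\ge1\}$, and $\varphi$ is admissible since $\mathcal D^\uparrow$ is closed. A matrix $M\in\mathbb P^n$ majorizes $\varphi$ if and only if $\alpha(M)\ge1$. Furthermore,

$$\mathcal K(M,\varphi)=\begin{cases}\mathbb R\mathcal W(M),&\alpha(M)=1,\\ \{0\},&\alpha(M)>1.\end{cases} \tag{4}$$

## 3 Objectives with exactly four solutions

The following result shows that a solution set that is not an ellipsoid can be perturbed into exactly four points.

**Proposition 3.1** *Assume that $M_0\in\mathbb P^n$ is not ellipsoidal. Then $\mathcal H^{d-1}(\mathcal F\cap\mathcal U)>0$ for every open neighborhood $\mathcal U\subseteq\mathbb P^n$ of $M_0$.*

*Proof* Since $\mathbb R\mathcal W(M_0)$ is not closed under addition, two solutions span a plane $\Pi$ such that the ellipse $\{\theta\in\Pi:M_0[\theta]=\alpha(M_0)\}$ is not contained in $\mathcal W(M_0)$. Choose $\delta>0$ such that $M_1\triangleq M_0+\delta P_\Pi^\perp\in\mathcal U$. Then $\mathcal W(M_1)=\mathcal W(M_0)\cap\Pi$.

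Let $u,v\in\mathcal W(M_1)$ be the endpoints of a maximal open arc of the ellipse that misses $\mathcal W(M_1)$. Since $\mathcal W(M_1)$ contains two antipodal pairs, $u$ and $v$ are linearly independent, and the arc consists of their positive combinations on the ellipse. Choose linear functionals $a,b$ on $\mathbb R^n$ such that $\theta=a(\theta)u+b(\theta)v$ on $\Pi$. By symmetry,

$$a(\theta)b(\theta)\le0,\qquad\theta\in\mathcal W(M_1). \tag{5}$$

Define $h\triangleq a^2-b^2$ and, for $s\in[-1,1]$, define $A_s\in\mathbb S^n$ by

$$A_s[\theta]\triangleq-a(\theta)b(\theta)+sh(\theta).$$

Suppose that $\varepsilon_j\downarrow0$, $s_j\to s$, $\theta_j\in\mathcal W(M_1+\varepsilon_jA_{s_j})$, and $\theta_j\to\theta$. Then $\theta\in\mathcal W(M_1)$. Since $M_1[\theta_j]\ge M_1[u]=M_1[v]$, optimality of $\theta_j$ gives

$$A_{s_j}[\theta_j]\le\min\{A_{s_j}[u],A_{s_j}[v]\}=-|s_j|.$$

Hence $A_s[\theta]\le-|s|$, and (5) implies $sh(\theta)\le-|s|$. Moreover, $h(\theta)\ne0$, since otherwise (5) gives $A_s[\theta]=a(\theta)^2>0$.

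By Proposition 2.1(i), we can therefore fix $\varepsilon>0$ such that the segment $M(s)\triangleq M_1+\varepsilon A_s$ lies in $\mathcal U$ and has the following properties:

- $h$ has no zero in $\mathcal W(M(s))$ for any $s\in[-1,1]$;
- $h>0$ on $\mathcal W(M(-1))$, and $h<0$ on $\mathcal W(M(1))$.

By Proposition 2.1(i) again, the same is true of $M(s)+E$ for all sufficiently small $E\in\mathbb S^n$.

Fix such an $E$. The values of $s$ for which $M(s)+E$ has a solution with $h\ge0$ form a nonempty closed set, and likewise for $h\le0$. These two sets cover $[-1,1]$, and thus they intersect. At a common point there are solutions with opposite signs of $h$. Since $h$ is even, $M(s)+E\in\mathcal T$.

It follows that the orthogonal projection of $\mathcal T\cap\mathcal U$ along $A_1-A_{-1}$ contains a nonempty open subset of a hyperplane. Hence $\mathcal H^{d-1}(\mathcal T\cap\mathcal U)>0$, and the result follows from (3). □

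## 4 Uniqueness of solutions

Define

$$\kappa\triangleq\max_{M\in\mathbb P^n}\dim{\rm span}\,\mathcal W(M).$$

The following lemma enlarges an ellipsoid whose interior misses $\mathcal D$ to a cylinder with the same property.

**Lemma 4.1** *For every $M\in\mathbb P^n$, there exists $\hat M$ such that $0\le\hat M\le M$, ${\rm rank}\,\hat M\le\kappa$, and $\hat M[\theta]\ge\alpha(M)$ for all $\theta\in\mathcal D$. Furthermore, $\hat M\theta=M\theta$ for all $\theta\in\mathcal W(M)$.*

*Proof* We may assume $M=I$. For $\varepsilon\in(0,1)$, let $X_\varepsilon$ maximize the concave function $\alpha(X)-\varepsilon\,{\rm tr}X$ over $\varepsilon I\le X\le I$. Comparison with $I$ gives $\alpha(X_\varepsilon)\ge\alpha(I)-n\varepsilon$. By [16, Theorem 27.4], there exists $G\in\partial\alpha(X_\varepsilon)$ such that $X_\varepsilon$ maximizes ${\rm tr}\,(G-\varepsilon I)X$ over the same set.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $G$ with eigenvalues $g_i$. The last objective is $\sum_i(g_i-\varepsilon)X[e_i]$, and the numbers $X[e_i]$ can be chosen independently in $[\varepsilon,1]$. Thus $X_\varepsilon[e_i]=\varepsilon$ whenever $g_i=0$. Since $X_\varepsilon-\varepsilon I\ge0$, Proposition 2.1(ii) gives

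$${\rm rank}(X_\varepsilon-\varepsilon I)\le{\rm rank}\,G\le\kappa.$$

Now let $\hat M$ be a limit point of $X_\varepsilon$ as $\varepsilon\downarrow0$. The last statement holds since $M-\hat M\ge0$ and $(M-\hat M)[\theta]\le0$ on $\mathcal W(M)$. □

**Theorem 4.2** *Problem (1), (2) has exactly two solutions for every $M\in\mathbb P^n$ if and only if $\mathcal D$ is of convex type.*

*Proof* Sufficiency is contained in Proposition 2.4. To prove necessity, note that $\mathcal W$ is then a continuous map from $\mathbb P^n$ to $(\mathbb R^n\setminus\{0\})/\{\pm1\}$. Since $\mathbb P^n$ is convex, this map lifts to a continuous selection $\theta(M)\in\mathcal W(M)$. Define

$$\nu(M)\triangleq M\theta(M)/\alpha(M).$$

Since $\kappa=1$, the matrix $\hat M$ of Lemma 4.1 has rank one, and $\hat M\theta(M)=M\theta(M)$ forces $\hat M=\alpha(M)\nu(M)\nu(M)^{\rm T}$. Hence $|\nu(M)^{\rm T}\theta|\ge1$ for all $\theta\in\mathcal D$. By continuity, the sign of $\nu(M)^{\rm T}\theta$ does not depend on $M$. Therefore $\mathcal D^\uparrow\subseteq\mathcal C\cup(-\mathcal C)$, where

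$$\mathcal C\triangleq\{\theta:\nu(M)^{\rm T}\theta\ge1\text{ for all }M\in\mathbb P^n\}.$$

Since $\nu(M)^{\rm T}\theta(M)=1$, we have $\theta(M)\in\mathcal C$. Furthermore, $\theta(M)$ is the unique minimizer of $M[\cdot]$ over the half-space $\nu(M)^{\rm T}\theta\ge1$, and hence over $\mathcal C$.

To prove $\mathcal C\subseteq\mathcal D^\uparrow$, let $x$ be in the relative interior of $\mathcal C$. Let $t\in(0,1]$ be minimal such that $y\triangleq tx\in\mathcal C$. Then $sy\notin\mathcal C$ for all $s<1$. Thus $\mathcal C$ and the half-line $\{sy:s\le1\}$ can be properly separated [16, Theorem 11.3]. That is, there exists a functional $\nu$, not constant on their union, such that $\nu^{\rm T}\theta\ge\nu^{\rm T}y\ge0$ for all $\theta\in\mathcal C$.

If $\nu^{\rm T}y=0$, then $\nu$ attains its minimum over $\mathcal C$ at $x$ and thus vanishes on both sets, which is a contradiction. Hence

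$$M\triangleq\frac{\nu\nu^{\rm T}}{\nu^{\rm T}y}+P_y^\perp$$

is positive definite and satisfies $My=\nu$. It follows that $y$ minimizes $M[\cdot]$ over $\mathcal C$. Thus $y=\theta(M)\in\mathcal D$ and $x\in\mathcal D^\uparrow$. Since $\mathcal D^\uparrow$ is closed, $\mathcal C\subseteq\mathcal D^\uparrow$. □

## 5 Quadratic structure near a tie

In this section we construct $N$ near an objective that has more than two solutions. Two lemmas are needed.

**Lemma 5.1** *Let $f$ be admissible on $\mathbb R^k$ and positive away from the origin. Then $f$ has a majorant of least trace. Every such majorant $A$ is positive definite, and $\mathcal K(A,f)$ spans $\mathbb R^k$.*

*Proof* The majorants form a nonempty closed subset of $\mathbb S^k$ consisting of positive-definite matrices, and thus the least trace is attained. Suppose that a unit vector $v$ is orthogonal to $\mathcal K(A,f)$, and let $B\triangleq\frac1{2k}I-vv^{\rm T}$. The compact set $\{x:|x|=1,\ B[x]\le0\}$ misses $\mathcal K(A,f)$. Hence the lower semicontinuous function $A[x]-f(x)$ has a positive minimum on it. Thus $A+\varepsilon B$ majorizes $f$ for small $\varepsilon>0$, which contradicts minimality since ${\rm tr}B<0$. □

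**Lemma 5.2** *Let $k\ge2$, let $\Omega\subseteq\mathbb R^{l\times k}$ be nonempty, open, and connected, and let $\psi:\mathbb R^k\times\mathbb R^l\to\mathbb R$. Assume that $A:\Omega\to\mathbb S^k$ is continuous and that $\psi(x,Lx)=A(L)[x]$ for all $x\in\mathbb R^k$ and $L\in\Omega$. Then there exists a quadratic form $q$ such that $\psi(x,Lx)=q(x,Lx)$ for all such $x$ and $L$.*

*Proof* If $Ex=0$, then $A(L)[x]$ is constant in the direction $E$. Hence, in the sense of distributions on $\Omega$,

$$Ex=0\quad\text{implies}\quad(\partial_EA)[x]=0. \tag{6}$$

Let $E_i=w_i\xi_i^{\rm T}$, where $\xi_1,\xi_2,\xi_3$ are pairwise linearly independent. Applying $\partial_{E_1}\partial_{E_2}\partial_{E_3}A$ to a test function yields a symmetric matrix. By (6), its quadratic form vanishes on three distinct hyperplanes, and thus it is zero. Since $k\ge2$, such triples $\xi_1,\xi_2,\xi_3$ are dense. By multilinearity, all third derivatives of $A$ vanish. Hence $A$ is a polynomial of degree at most two.

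Write $A(L)[x]=\sum_{j=0}^2p_j(x,L)$, where $p_j$ is homogeneous of degree $2$ in $x$ and degree $j$ in $L$. As a polynomial identity in $L$, (6) holds on all of $\mathbb R^{l\times k}$ and for each $p_j$ separately. Thus $p_j(x,L)$ depends only on $x$ and $w=Lx$. With $e_i$ the coordinate vectors, it follows that

$$p_j(x,L)=x_i^{-j}p_j(x,we_i^{\rm T})\qquad\text{whenever }x_i\neq0.$$

Therefore $x_2^jp_j(x,we_1^{\rm T})=x_1^jp_j(x,we_2^{\rm T})$ identically, and $x_1^j$ divides the polynomial $p_j(x,we_1^{\rm T})$. The quotient $q_j(x,w)$ is a quadratic form, and $q\triangleq q_0+q_1+q_2$ has the required property. □

Now suppose that, in coordinates $\theta=(x,z)\in\mathbb R^k\times\mathbb R^l$ with $k\ge2$ and $l\ge0$, there exists $\mu\ge0$ such that

$$\varphi(x,0)=|x|^2,\qquad\varphi(x,z)\le|x|^2+\mu|z|^2. \tag{7}$$

For $c>\mu$, $L\in\mathbb R^{l\times k}$, and $A\in\mathbb P^k$, define

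$$\psi_c(x,w)\triangleq\max_z\big(\varphi(x,z)-c|z-w|^2\big),\qquad f_L(x)\triangleq\psi_c(x,Lx), \tag{8}$$

and define $M_{A,L}\in\mathbb P^n$ by $M_{A,L}[(x,z)]\triangleq A[x]+c|z-Lx|^2$.

**Proposition 5.3** *Assume (7). The following statements hold:*

*(i) $\psi_c$ is admissible, $\psi_c\ge\varphi$, and*

$$|x|^2-c|w|^2\le\psi_c(x,w)\le|x|^2+\tfrac{\mu c}{c-\mu}|w|^2. \tag{9}$$

*(ii) $f_L(x)$ is continuous in $L$, uniformly for $|x|=1$.*

*(iii) If $f_L$ is positive away from the origin, $A$ is a least-trace majorant of $f_L$, and $M_{A,L}$ is ellipsoidal, then $f_L=A[\cdot]$.*

*(iv) Assume that $f_L$ is a quadratic form for all $L$ in a connected open set $\Omega$ containing $0$. Then there exists $S\in\mathbb S^l$ such that $-\frac{\mu c}{c-\mu}I\le S\le cI$ and $f_L(x)=|x|^2-S[Lx]$ for all $L\in\Omega$.*

*Proof* The choice $z=w$ in (8) gives the value $\varphi(x,w)\ge0$. Hence only those $z$ with $c|z-w|^2\le|x|^2+\mu|z|^2$ matter. For bounded $(x,w)$, these lie in a fixed compact set. Thus the maximum is attained, $\psi_c$ is upper semicontinuous, and $\psi_c$ is Lipschitz in $w$, uniformly on bounded sets. Homogeneity is inherited from $\varphi$. The bounds (9) follow from (7), taking $z=0$ for the lower bound. This proves (i) and (ii).

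To prove (iii), note that $M_{A,L}$ majorizes $\varphi$ and that $\mathcal K(A,f_L)$ is the projection of $\mathcal K(M_{A,L},\varphi)$ onto the $x$ coordinates. By (4), it is a subspace, and by Lemma 5.1 it is $\mathbb R^k$.

To prove (iv), apply Lemma 5.2, whose continuity assumption holds by (ii). For fixed $x\ne0$, every small $w$ has the form $Lx$ with $L\in\Omega$. Hence (9) implies that $q(x,0)=|x|^2$, that $q$ has no term bilinear in $x$ and $w$, and that $S$ satisfies the stated bounds. □

**Theorem 5.4** *Let $M_0\in\mathcal T$. Then exactly one of the following statements holds:*

*(a) $\mathcal H^{d-1}(\mathcal F\cap\mathcal U)>0$ for every neighborhood $\mathcal U$ of $M_0$.*

*(b) There exist a subspace $\mathcal L$ and $N\in\mathbb S^n$ such that, for all $M$ near $M_0$, $\mathcal W(M)$ is the set of minimizers of $M[\cdot]$ over $\{\theta\in\mathcal L:N[\theta]=1\}$.*

*Proof* By Proposition 2.4, (b) excludes (a). Suppose that (a) fails. By Proposition 3.1, every matrix in an open neighborhood $\mathcal U$ of $M_0$ is ellipsoidal. Normalize so that $M_0=I$, $\alpha(I)=1$, and $\mathbb R\mathcal W(I)=\{z=0\}$. Then (7) holds with $\mu=1$. Fix $c>1$ such that $M_{I,0}\in\mathcal U$.

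Let $\eta\in(0,1)$. For small $L$, Proposition 5.3(ii) gives $|f_L(x)-1|\le\eta$ for $|x|=1$. A least-trace majorant $A$ of $f_L$ then satisfies $A\ge(1-\eta)I$ and ${\rm tr}A\le k(1+\eta)$. Hence $A\to I$ as $L\to0$, and $M_{A,L}\in\mathcal U$ for all small $L$. By Proposition 5.3(iii), (iv) with $L=wx^{\rm T}/|x|^2$, there exist $\rho>0$ and $S\le cI$ such that

$$\psi_c(x,w)=q(x,w)\triangleq|x|^2-S[w]\qquad\text{whenever }|w|\le\rho|x|. \tag{10}$$

For $M$ near $I$, the function $z\mapsto c|z|^2-M[(x,z)]$ is strictly convex. We can thus define a quadratic form $M^\sharp$, depending continuously on $M$, by

$$M^\sharp[(x,w)]\triangleq\max_z\big(M[(x,z)]-c|z-w|^2\big).$$

By convex duality,

$$M[(x,z)]=\min_w\big(M^\sharp[(x,w)]+c|z-w|^2\big). \tag{11}$$

Hence $M$ majorizes $\varphi$ if and only if $M^\sharp$ majorizes $\psi_c$.

Next, suppose that $(x,w)\in\mathcal K(I^\sharp,\psi_c)$, and let $z$ attain the maximum in (8). Then $(x,z)\in\mathcal K(I,\varphi)$, so that $z=0$. Moreover, $z$ is the maximizer $cw/(c-1)$ in the definition of $I^\sharp$. Thus $w=0$. Since $I^\sharp-q$ depends only on $w$, it now follows from (10) that $I^\sharp-q$ is also positive whenever $w\ne0$.

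Therefore both $I^\sharp-\psi_c$ and $I^\sharp-q$ have positive lower bounds on the compact set of unit vectors satisfying $|w|\ge\rho|x|$. Together with (10), this shows that a matrix $M$ near $I$ majorizes $\varphi$ if and only if $M^\sharp\ge q$.

After rotating the $z$ coordinates, $S={\rm diag}(\sigma_1,\dots,\sigma_l)$ with $\sigma_i\le c$. Define

$$\mathcal L\triangleq\{(x,z):z_i=0\text{ if }\sigma_i=c\},\qquad N[(x,z)]\triangleq|x|^2-\sum_{\sigma_i<c}\frac{c\sigma_i}{c-\sigma_i}z_i^2.$$

Optimizing each coordinate separately gives

$$q(x,w)=\max_{z:\,(x,z)\in\mathcal L}\big(N[(x,z)]-c|z-w|^2\big)$$

and, for $(x,z)\in\mathcal L$,

$$N[(x,z)]=\min_w\big(q(x,w)+c|z-w|^2\big).$$

Using (11), it follows that $M^\sharp\ge q$ if and only if $M\ge N$ on $\mathcal L$.

Let $\tilde\alpha$ be the optimal value for the constraint in (b). We have shown that, near $I$, $\alpha(M)\ge1$ if and only if $\tilde\alpha(M)\ge1$. Applying this to $M/t$ for all $t$ near $1$ gives $\alpha=\tilde\alpha$ near $I$. By Proposition 2.1(ii), the solution sets coincide. □

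Example 6 in Table 1 with $M_0=I$ shows that (b) does not imply that $\mathcal D$ is of quadric type.

## 6 Characterization of the constraints

**Proposition 6.1** *Assume that every $M\in\mathbb P^n$ is ellipsoidal and that $\mathcal T\ne\varnothing$. Then $\mathcal D$ is of quadric type.*

*Proof* Let $k\triangleq\kappa\ge2$. Choose $M_0$ such that $\alpha(M_0)=1$ and $V\triangleq\mathbb R\mathcal W(M_0)$ has dimension $k$. The matrix $\hat M_0$ of Lemma 4.1 agrees with $M_0$ on $V$ and has rank at most $k$. Thus $\mathbb R^n=V\oplus\mathcal N(\hat M_0)$. Choose coordinates such that $V=\{z=0\}$ and $\hat M_0[(x,z)]=|x|^2$. Then (7) holds with $\mu=0$. Fix $c>0$.

*Step 1: $\psi_c$ agrees with a quadratic form wherever that form is nonnegative.* The set

$$\Omega\triangleq\{L:\inf_{|x|=1}f_L(x)>0\}$$

is open and contains $0$. Let $\Omega_0$ be the component containing $0$. By Proposition 5.3(iii), (iv), there exists $S_c\ge0$ such that

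$$f_L(x)=q(x,Lx),\qquad q(x,w)\triangleq|x|^2-S_c[w], \tag{12}$$

for all $L\in\Omega_0$. In particular, $\Omega_0$ is contained in the convex set $\Omega_1\triangleq\{L:L^{\rm T}S_cL<I\}$.

If $L\in\Omega_1$ is a limit of points of $\Omega_0$, then (12) holds at $L$ by continuity. Hence $L\in\Omega$, and thus $L\in\Omega_0$. Therefore $\Omega_0$ is open and closed in $\Omega_1$, so that $\Omega_0=\Omega_1$. By continuity, (12) holds whenever $L^{\rm T}S_cL\le I$. Taking $L=wx^{\rm T}/|x|^2$ yields

$$\psi_c(x,w)=q(x,w)\qquad\text{whenever }q(x,w)\ge0. \tag{13}$$

This includes the case $x=0$, where both sides are zero.

*Step 2: If $B\in\mathbb P^n$ majorizes $\psi_c$, then $\mathcal K(B,\psi_c)$ is a subspace.* The formula

$$M[(x,z)]\triangleq\min_w\big(B[(x,w)]+c|z-w|^2\big)$$

defines $M\in\mathbb P^n$ that majorizes $\varphi$. The minimizer $w(x,z)$ is unique and linear. Now $(x,w)\in\mathcal K(B,\psi_c)$ if and only if there exists $z$ such that

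$$\varphi(x,z)=B[(x,w)]+c|z-w|^2.$$

This equality holds if and only if $(x,z)\in\mathcal K(M,\varphi)$ and $w=w(x,z)$. Hence $\mathcal K(B,\psi_c)$ is a linear image of the subspace (4).

*Step 3: $\psi_c=\max\{q,0\}$.* Otherwise, by (13), there exists $y\in\mathbb R^n$ such that $q(y)<0<\psi_c(y)$. Define positive continuous functions on $\mathbb P^n$ by

$$\beta_\pm(B)\triangleq\max\{\psi_c(\theta)/B[\theta]:\ |\theta|=1,\ \pm q(\theta)\ge0\}.$$

By (9), $\beta_+(I)=1\ge\beta_-(I)$. On the other hand, let $B_1\triangleq\varepsilon I+tP_y^\perp$, where $0<\varepsilon|y|^2<\psi_c(y)$. By Fact 2.3, $B_1-q$ is positive definite for large $t$, and then $\beta_+(B_1)<1<\beta_-(B_1)$.

Hence $\beta_+(B)=\beta_-(B)$ for some $B\in\mathbb P^n$, and we scale $B$ so that both equal $1$. Then $B$ majorizes $\psi_c$, and $\mathcal K(B,\psi_c)$ contains nonzero vectors $\theta_\pm$ with $\pm q(\theta_\pm)\ge0$. By Step 2, it contains a nonzero $\theta$ with $q(\theta)=0$. Now (13) gives $B[\theta]=\psi_c(\theta)=0$, which contradicts $B>0$.

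*Step 4: The limit $c\to\infty$.* A maximizer in (8) satisfies $c|z-w|^2\le|x|^2$. Since $\varphi$ is upper semicontinuous, $\psi_c$ decreases pointwise to $\varphi$. Taking $|x|$ large in Step 3 shows that $S_c$ is nondecreasing in $c$. The set

$$\mathcal Z\triangleq\{z:\sup_cS_c[z]<\infty\}$$

is a subspace, since $S_c[z+z']\le2S_c[z]+2S_c[z']$. On $\mathcal Z$, the forms $S_c$ converge to a quadratic form $S$. Thus $\varphi(x,z)=\max\{|x|^2-S[z],0\}$ for $z\in\mathcal Z$, and $\varphi(x,z)=0$ otherwise. Hence

$$\mathcal D^\uparrow=\{(x,z)\in\mathbb R^k\times\mathcal Z:\ |x|^2-S[z]\ge1\}.\qquad\square$$

We can now state the main result.

**Theorem 6.2** *Let $n\geq2$, and let $\mathcal D\subset\mathbb R^n$ be nonempty, closed, and symmetric with $0\notin\mathcal D$. The following statements are equivalent:*

*(i) No $M\in\mathbb P^n$ yields exactly four solutions of (1), (2).*

*(ii) $\mathcal H^{d-1}(\mathcal F)=0$.*

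*(iii) For every $M\in\mathbb P^n$, the scalar multiples of the solutions form a subspace.*

*(iv) $\mathcal D$ is of convex type or of quadric type.*

*Proof* Clearly (i) implies (ii). By Proposition 3.1, (ii) implies (iii). Next, (iii) implies (iv), by Theorem 4.2 if $\mathcal T=\varnothing$ and by Proposition 6.1 otherwise. Finally, (iv) implies (i) by Proposition 2.4. □

Theorem 6.2, Proposition 2.4, and (3) yield the following trichotomy.

**Corollary 6.3** *Exactly one of the following statements holds:*

*(i) $\mathcal D$ is of convex type and $\mathcal T=\varnothing$.*

*(ii) $\mathcal D$ is of quadric type and $\dim_{\rm H}\mathcal T=d-2$.*

*(iii) $\mathcal D$ is of neither type and $\dim_{\rm H}\mathcal T=d-1$. In this case, $\mathcal H^{d-1}$-almost every objective in $\mathcal T$ has exactly four solutions.*

Example 4 in Table 1 shows that the number four in Theorem 6.2 cannot be replaced by a larger number.

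The restriction to real data is also essential. Let $\mathcal D\subset\mathbb C^n$ consist of the real unit vectors multiplied by arbitrary phases. For Hermitian $M>0$, the solutions are, up to phase, the unit eigenvectors for the smallest eigenvalue of ${\rm Re}\,M$. Modulo phase, there are therefore one or infinitely many, and both cases occur. However, $\mathcal D^\uparrow$ spans $\mathbb C^n$ and has empty interior. Thus it is not given by a Hermitian inequality $\theta^*N\theta\ge1$ in a complex subspace.

## 7 Conclusions

We determined the real closed symmetric constraints for which no positive-definite quadratic objective has exactly four minimizers. Up to radial hulls, they are pairs of opposite convex sets and quadrics in subspaces. Among constraints that admit ties, the eigenspace description of the solution set in [15] therefore characterizes the quadratic ones, both globally and near a single tie. For every constraint of neither type, two distinct pairs of estimates are optimal on a set of data matrices of codimension one.

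## Appendix

The following two results are corollaries of Theorems 6.2 and 5.4, respectively.

**Corollary A.1** *Let $X$ be a real normed space of finite dimension $n\ge2$. Then $X$ is not Euclidean if and only if some invertible operator from Euclidean $\mathbb R^n$ to $X$ attains its norm at exactly four unit vectors.*

*Proof* Identify $X$ with $\mathbb R^n$, and let $\mathcal D$ be its unit sphere. For invertible $T$, the unit vectors at which $T$ attains its norm correspond bijectively to $\mathcal W((TT^{\rm T})^{-1})$. A set of convex type misses a hyperplane through the origin, and thus $\mathcal D$ is not of convex type. Since $\mathcal D$ meets every ray from the origin exactly once, it is of quadric type if and only if it is an ellipsoid. Now apply Theorem 6.2. □

**Corollary A.2** *Let $\mathcal D=\{\theta:p(\theta)=1\}$ be nonempty, where $p$ is a homogeneous polynomial of degree $2m\ge4$ that is not the $m$th power of a quadratic form. Then every $M_0\in\mathcal T$ is a limit of objectives with exactly four solutions.*

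*Proof* Suppose that Theorem 5.4(b) holds on an open neighborhood $\mathcal U$ of $M_0$. Normalize $\alpha(M_0)=1$, and let $\theta_0\in\mathcal W(M_0)$. Near $\theta_0$, the function $\varphi=p^{1/m}$ is smooth. Define $g_M\triangleq M[\cdot]-\varphi$, and choose $\delta>0$ such that $M_1\triangleq M_0+\delta P_{\theta_0}^\perp\in\mathcal U$.

Since $g_{M_0}\ge0$ and $g_{M_0}(\theta_0)=0$, the function $g_{M_1}$ is positive off the line $\mathbb R\theta_0$. Its restriction to the hyperplane $\theta_0+\theta_0^\perp$ has a positive-definite Hessian at $\theta_0$. Hence there is an open ball $\mathcal B$ about $\theta_0$ in this hyperplane such that, for all $M$ near $M_1$, $g_M$ is convex on $\mathcal B$ and positive outside $\mathbb R\mathcal B$.

Note that $2M_1\theta_0=\nabla\varphi(\theta_0)$. Thus, for every $\theta\in\mathcal B$ sufficiently near $\theta_0$, there exists $M$ near $M_1$ such that $2M\theta=\nabla\varphi(\theta)$. Then $\nabla g_M(\theta)=0$, and Euler's identity gives $g_M(\theta)=0$. By convexity, $M$ majorizes $\varphi$, and thus $\theta/\sqrt{\varphi(\theta)}\in\mathcal W(M)$.

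It follows from (b) that $N[\theta]=\varphi(\theta)$. By homogeneity, $p=N[\cdot]^m$ on an open set and hence everywhere, which is a contradiction. Therefore Theorem 5.4(a) holds. □
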